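# Private Core Numbers and Densest Subgraphs from a Nonlinear Power Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhulipala, Liu, Raskhodnikova, Shi, Shun and Yu showed that core numbers can be approximated under local edge differential privacy in $O(\log n)$ rounds, with factor $2+\eta$ and additive error $O(\log^3 n/\varepsilon)$. They also gave a centrally private, near-linear time densest subgraph algorithm with factor $1+\eta$ and additive error $O(\log^4 n/\varepsilon)$. The first proof rests on a level data structure, and the second on a noisy linear programming solver.

We prove both theorems with one recurrence. Give every node weight $1$ and repeat $x_v\leftarrow\sum_{u\in N(v)}\min(x_u,x_v)$. After $T$ steps, a node of core number $k$ has weight between $k^T$ and $n(2k)^T$. The factor by which a weight changes has sensitivity $1$, so it can be published with little noise. This proves the first theorem. Replacing the minimum by $x_ux_v/(x_u+x_v)$ proves the second, even in the local model. In both cases the additive error falls to $O(\log^2 n/\varepsilon)$.

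## 1 Introduction

Core numbers, low out-degree orderings and densest subgraphs describe where the edges of a network are concentrated. Releasing them exactly can reveal individual edges. Adding noise to the exact answer works poorly, because one edge can affect the core numbers of all nodes.

Dhulipala et al. [DLR+22] overcame this obstacle by taking algorithms with few rounds and perturbing every query they make. We keep that plan and change the underlying algorithm. In ours, each node holds one public number, and the answer is read from the rate at which that number grows. There are no levels, no thresholds and no guesses of the optimum.

**Outline.** Section 2 fixes definitions, and Section 3 states the results and the idea behind them. Section 4 treats core numbers and orderings; the proof for core numbers is complete by the end of Section 4.3. Section 5 treats densest subgraphs. Appendix A, on which nothing else depends, removes another logarithmic factor for core numbers.

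**Related Works.**

*Private core decomposition.* The proof in [DLR+22] runs a noisy peeling process for each of $\Theta(\log n)$ degree thresholds. It establishes two degree invariants and then counts pruned nodes level by level. Dhulipala, Li and Liu [DLL23] reduce the additive error of that approach to $O(\log n/\varepsilon)$, in $O(\log^2 n)$ rounds, by proving a multidimensional sparse vector theorem. They also obtain multiplicative factor $1$ by sequential peeling, which does not have polylogarithmic round complexity. Henzinger, Sricharan and Zhu [HSZ24] use continual counting, and Mundra et al. [MPSL25] refine the level data structure for practical use. Our proof needs neither the level analysis nor these additional privacy tools.

*Private densest subgraph.* Dinitz et al. [DKLV25] give a simple pure local algorithm with factor $2+\eta$. They reach factor $1$ under $(\varepsilon,\delta)$-privacy by noisy multiplicative weights, and explain why that method does not give pure privacy. Fan and Zou [FZ27] obtain factor $1$ and the optimal additive error $O(\log n/\varepsilon)$ under pure central privacy. Their algorithm is more accurate than ours. It solves a maximum closure problem exactly and is stated with polynomial running time, whereas the theorem of [DLR+22] requires time $O((n+m)\log^3 n)$.

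*Ideas we borrow.* Factor $2+\eta$ in $O(\log n)$ rounds is known without privacy for orientations [BE08] and for core numbers [CSS21]. Our charging argument uses the elimination order of Matula and Beck [MB83]. Andersen [And10] and Kapralov et al. [KLLW26] detect dense bipartite subgraphs from the growth of a pruned power iteration. Tudisco and Higham [TH19] use a different nonlinear power iteration for core–periphery scores. Splitting a unit of load according to node weights is familiar from proportional allocation [AZM18]. Lemma 4.3 is a standard construction in nonlinear Perron–Frobenius theory; see [GG04]. Rounding by level sets is due to Charikar [Cha00], and estimating prefix densities from noisy predecessor counts follows [DKLV25]. We prove each of these steps where we use it. We have not seen the two recurrences below used for these problems.

## 2 Preliminaries

### 2.1 Graph Definitions

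Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes and $m$ edges, and let $N(v)$ be the set of neighbors of $v$. The ***$k$-core*** is the largest node set in which every node has at least $k$ neighbors. The ***core number*** $k(v)$ is the largest $k$ whose $k$-core contains $v$. The ***degeneracy*** is $d=\max_v k(v)$. A nonempty set $S$ spanning the edges $E(S)$ has ***density*** $\rho(S)=|E(S)|/|S|$, and $D^*=\max_S\rho(S)$.

**Definition 2.1 ($(\phi,\zeta)$-Approximation).** We call the following outputs $(\phi,\zeta)$-approximate:

- core estimates with $k(v)-\zeta\le\hat k(v)\le\phi k(v)+\zeta$ for all $v$;
- an ordering of $V$ in which every node has at most $\phi d+\zeta$ later neighbors;
- a set $S$ with $\rho(S)\ge D^*/\phi-\zeta$.

Inequalities between vectors are coordinatewise. We write $[z]_0^n$ for the point of the interval $[0,n]$ nearest to $z$.

### 2.2 Differential Privacy

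An algorithm is ***$\varepsilon$-edge DP*** if adding or deleting one edge changes the probability of each set of outputs by a factor of at most $e^\varepsilon$.

In the local model, $V$ is public and each node knows only its own adjacency list. In each round, the nodes publish messages and an untrusted curator publishes a function of the messages so far. Every message must come from a ***local randomizer***, that is, an edge DP function of the sender's list, chosen using public information. The protocol is ***$\varepsilon$-LEDP*** if its whole transcript is $\varepsilon$-edge DP [DLR+22]. Simulating it on one machine therefore gives an $\varepsilon$-edge DP algorithm.

As in the algorithms of [DLR+22], we take $\varepsilon\in(0,1)$. We fix constants $\eta\in(0,1]$ and $c\ge1$; a larger $\eta$ only weakens the statements. ***With high probability*** means with probability at least $1-n^{-c}$.

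### 2.3 Differential Privacy Tools

The symmetric geometric distribution $\mathsf{Geom}(b)$ gives each integer $i$ probability $\frac{e^b-1}{e^b+1}e^{-b|i|}$. Two properties of $Z\sim\mathsf{Geom}(b)$ follow directly from this formula.

- **(G1)** If the integer $q$ changes by at most $1$, the probability of each value of $q+Z$, and hence of $[q+Z]_0^n$, changes by a factor of at most $e^b$.
- **(G2)** For every integer $B\ge0$, we have $\Pr[|Z|>B]=2e^{-bB}/(e^b+1)\le e^{-bB}$.

## 3 Our Contributions and Technical Overview

We prove strengthened forms of the four approximation theorems of [DLR+22]. Their general framework of locally adjustable algorithms is a separate statement about privacy alone, which we neither use nor reprove. In all three results below, each node sends $O(\log n)$ bits per round.

**Theorem 3.1 ($\varepsilon$-LEDP Core Numbers).** *An $\varepsilon$-LEDP algorithm with $O(\log n)$ rounds outputs $(2+\eta,\,O(\log^2 n/\varepsilon))$-approximate core numbers with high probability.*

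This implies [DLR+22, Theorem 3.1], where the additive error is $O(\log^3 n/\varepsilon)$.

Consider the update $x_v\leftarrow\sum_{u\in N(v)}\min(x_u,x_v)$. Inside the $k$-core, the *smallest* weight grows by a factor of at least $k$. Outside the $(k+1)$-core, the *total* weight grows by a factor of at most $2k$. So the $T$-th root of a weight after $T=O(\log n)$ steps estimates the core number.

For privacy, a node publishes the ratio of its new weight to its old one, which one edge changes by at most $1$. An additive error in these ratios becomes an additive error in the growth rate. It does not accumulate over the rounds.

The same transcript also yields an ordering.

**Theorem 3.2 ($\varepsilon$-LEDP Ordering).** *An $\varepsilon$-LEDP algorithm with $O(\log n)$ rounds outputs a $(2+\eta,\,O(\log^2 n/\varepsilon))$-approximate low out-degree ordering with high probability.*

This implies [DLR+22, Theorem 3.2], which allows factor $4+\eta$, additive error $O(\log^3 n/\varepsilon)$ and $O(\log^2 n)$ rounds.

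The factor $2$ arises because an edge between nodes of equal weight counts fully at both ends. With $x_ux_v/(x_u+x_v)$ in place of the minimum, each edge contributes exactly one unit in total to the two ratios. The largest growth rate then approximates $D^*$.

**Theorem 3.3 ($\varepsilon$-LEDP Densest Subgraph).** *An $\varepsilon$-LEDP algorithm with $O(\log n)$ rounds outputs, with high probability, a $(1+\eta,\,O(\log^2 n/\varepsilon))$-approximate densest subgraph and an estimate of its density with error $O(\log^2 n/\varepsilon)$. On one machine it runs in $O((n+m)\log^2 n)$ worst-case time.*

This implies the local factor $4+\eta$ result [DLR+22, Theorem 3.3]. It also implies the central factor $1+\eta$ result [DLR+22, Theorem 3.4], which has additive error $O(\log^4 n/\varepsilon)$ and running time $O((n+m)\log^3 n)$. As in that paper, drawing one geometric sample counts as one step.

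## 4 Local Algorithms for Core Numbers and Orderings

### 4.1 Detailed Algorithm

Let $f(s,s')$ be either $\min(s,s')$ or $ss'/(s+s')$. For a vector $x$ of positive node weights, define
$$F_v(x)=\sum_{u\in N(v)}f(x_u,x_v),\qquad \ell_v(x)=\frac{F_v(x)}{x_v}.$$
We call $\ell_v(x)$ the ***load*** of $v$. Each neighbor contributes a number in $(0,1]$ to it.

Given the number of rounds $T=O(\log n)$, set
$$b=\frac{\varepsilon}{4T},\qquad B=\left\lceil\frac{\ln(2Tn^{c+1})}{b}\right\rceil,\qquad \beta=2B+2=O\!\left(\frac{\log^2 n}{\varepsilon}\right).$$

> **Algorithm 1: Noisy Power Iteration**
>
> 1. Set $x^0_v=1$ for all $v$.
> 2. For $t=0,\dots,T-1$:
>    - Each node $v$ draws a fresh $Z\sim\mathsf{Geom}(b)$ and **releases** $a^t_v=\big[\lceil\ell_v(x^t)\rceil+Z\big]_0^n$.
>    - The curator publishes $x^{t+1}_v=(a^t_v+B)\,x^t_v$ for all $v$.
> 3. Return the growth rates $r_v=(x^T_v)^{1/T}$.

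### 4.2 LEDP Guarantees

**Lemma 4.1.** *Algorithm 1 is $(\varepsilon/2)$-LEDP.*

*Proof.* The earlier rounds determine $x^t$. Given $x^t$, one edge changes $\lceil\ell_v(x^t)\rceil$ by at most $1$, so by (G1) each message comes from a local randomizer with parameter $b$. The probability of a transcript is the product of the conditional probabilities of its messages. Adding or deleting an edge affects only the $2T$ factors that belong to its endpoints. The product thus changes by a factor of at most $e^{2Tb}=e^{\varepsilon/2}$. ∎

### 4.3 Approximation Guarantees

Our algorithms draw at most $2nT$ noise values. By (G2) and a union bound, all of them lie in $[-B,B]$ with high probability. *We assume this event in the approximation analyses of Sections 4 and 5.*

Since $\lceil\ell_v(x^t)\rceil\in[0,n]$, the released value $a_v^t$ is within $B$ of it. The multiplier $a_v^t+B$ therefore lies between $\ell_v(x^t)$ and $\ell_v(x^t)+\beta$. Equivalently,
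$$F(x^t)\;\le\;x^{t+1}\;\le\;F(x^t)+\beta x^t.\tag{1}$$

**Lemma 4.2.** *Let $f=\min$. Every node $v$ of core number $k$ satisfies $k^T\le x^T_v\le n(2k+\beta)^T$.*

*Proof.* Each node of the $k$-core has at least $k$ neighbors in it. By (1), the smallest weight in the $k$-core is multiplied by at least $k$ in every round. This gives the lower bound.

For the upper bound, delete nodes of current degree at most $k$, one at a time, for as long as possible. Let $U$ be the set of deleted nodes. The remaining nodes lie in the $(k+1)$-core, so $v\in U$.

Charge each edge that meets $U$ to its endpoint that was deleted first. Every node of $U$ is charged at most $k$ edges. An edge charged to $u$ contributes at most $x_u$ to $F(x)$ at each of its two ends. Hence, for every positive $x$,
$$\sum_{u\in U}F_u(x)\le 2k\sum_{u\in U}x_u.\tag{2}$$
By (1), the total weight of $U$ is multiplied by at most $2k+\beta$ in every round. It starts at $|U|\le n$. ∎

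*Proof of Theorem 3.1.* Run Algorithm 1 with $f=\min$ and $T=\lceil\log_{1+\eta/2}n\rceil$, and output $\hat k(v)=r_v$. Privacy is Lemma 4.1. Since $n^{1/T}\le1+\eta/2$, taking $T$-th roots in Lemma 4.2 gives
$$k(v)\le r_v\le(2+\eta)k(v)+2\beta\tag{3}$$
for every $v$. ∎

### 4.4 Low Out-Degree Ordering

The curator can turn the published weights into a single vector in which every load is small. The next lemma holds for both choices of $f$.

**Lemma 4.3.** *Let $\lambda=\max_v r_v$ and $y_v=\min_{0\le t<T}\lambda^{-t}x^t_v$. Then $\ell_v(y)\le\lambda$ for every $v$.*

*Proof.* The map $F$ is nondecreasing in each coordinate, and $F(\alpha x)=\alpha F(x)$ for $\alpha>0$. For $1\le t\le T$ we have $y\le\lambda^{1-t}x^{t-1}$, so (1) gives
$$F(y)\le\lambda^{1-t}F(x^{t-1})\le\lambda\cdot\lambda^{-t}x^t.$$
The bound $F(y)\le\lambda\cdot\lambda^{-t}x^t$ also holds for $t=0$, because $\lambda^{-T}x^T\le x^0$. Taking the minimum over $0\le t<T$ gives $F(y)\le\lambda y$. ∎

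*Proof of Theorem 3.2.* Run the algorithm of Theorem 3.1 and list the nodes by nondecreasing $y_v$. This uses only the transcript, so it is private. Each later neighbor of $v$ contributes exactly $1$ to $\ell_v(y)$. Thus $v$ has at most $\lambda$ later neighbors, and $\lambda\le(2+\eta)d+2\beta$ by (3). ∎

## 5 $\varepsilon$-LEDP Densest Subgraph

### 5.1 Detailed Algorithm

We now take $f(s,s')=ss'/(s+s')$, so that
$$\ell_v(x)=\sum_{u\in N(v)}\frac{x_u}{x_u+x_v}.$$
Set $\theta=\log_4(1+\eta)\in(0,1)$ and $T=\lceil\theta^{-2}\log_2 n\rceil$. The candidates for the output are the sets of heaviest nodes in each round.

> **Algorithm 2: Densest Subgraph**
>
> 1. Run Algorithm 1, adding the following to each round $t=0,\dots,T-1$:
>    - Order the nodes by nonincreasing $x^t_v$, breaking ties by index.
>    - Each node $v$ counts its earlier neighbors, obtaining $q^t_v$. It draws a fresh $Z\sim\mathsf{Geom}(b)$ and **releases** $\hat q^t_v=[q^t_v+Z]_0^n$.
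>    - The curator gives each nonempty prefix $S$ of this order the score $\frac1{|S|}\sum_{v\in S}\hat q^t_v$.
> 2. Return a prefix of highest score over all rounds, together with its score.

### 5.2 LEDP Guarantees

**Lemma 5.1.** *Algorithm 2 is $\varepsilon$-LEDP.*

*Proof.* The earlier rounds determine the order. Given the order, one edge changes only the counts of its endpoints, each by at most $1$. The proof of Lemma 4.1 now applies with at most $4T$ affected factors, and $e^{4Tb}=e^\varepsilon$. ∎

### 5.3 Approximation Analysis

Let $\lambda=\max_v r_v$ as before. Let $\kappa$ be the largest true density among the prefixes that Algorithm 2 scores. We compare $D^*$ with $\kappa$ through $\lambda$.

**Lemma 5.2.** $D^*\le\lambda$.

*Proof.* Every edge contributes a total of $1$ to the loads of its endpoints. With $y$ from Lemma 4.3, every set $S$ therefore satisfies $|E(S)|\le\sum_{v\in S}\ell_v(y)\le\lambda|S|$. ∎

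For the other direction, summing the weights as in Lemma 4.2 would lose a factor of $2$. Summing their $\theta$-th powers loses only $2^\theta$.

**Lemma 5.3.** $\lambda\le(1+\eta)(\kappa+\beta)$.

*Proof.* Let $\Phi_t=\sum_v(x^t_v)^\theta$. Fix $t<T$, and write $x=x^t$ and $w_v=x_v^\theta$. By concavity of $z\mapsto z^\theta$, the contribution of an edge $\{u,v\}$ to $\sum_v w_v\ell_v(x)$ is
$$\frac{x_u}{x_u+x_v}\,x_v^\theta+\frac{x_v}{x_u+x_v}\,x_u^\theta\le\left(\frac{2x_ux_v}{x_u+x_v}\right)^{\theta}\le2^\theta\min(w_u,w_v).$$
Each set $S_\tau=\{v:w_v>\tau\}$ is empty or is a prefix in round $t$. Therefore
$$\sum_{\{u,v\}\in E}\min(w_u,w_v)=\int_0^\infty|E(S_\tau)|\,d\tau\le\kappa\int_0^\infty|S_\tau|\,d\tau=\kappa\,\Phi_t.$$
Together, these bounds say that the average load under the probabilities $w_v/\Phi_t$ is at most $2^\theta\kappa$. By (1) and concavity again,
$$\frac{\Phi_{t+1}}{\Phi_t}\le\sum_v\frac{w_v}{\Phi_t}\big(\ell_v(x)+\beta\big)^\theta\le(2^\theta\kappa+\beta)^\theta.$$
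Since $\Phi_0=n$, we obtain $\lambda^{\theta T}\le\Phi_T\le n(2^\theta\kappa+\beta)^{\theta T}$. Our choice of $T$ gives $n^{1/(\theta T)}\le2^\theta$. Hence $\lambda\le4^\theta(\kappa+\beta)=(1+\eta)(\kappa+\beta)$. ∎

*Proof of Theorem 3.3, apart from the running time.* Privacy is Lemma 5.1. For a prefix $S$ in round $t$, we have $\sum_{v\in S}q^t_v=|E(S)|$. Every score is thus within $B$ of the true density. By Lemmas 5.2 and 5.3, the returned set has density at least
$$\kappa-2B\ \ge\ \frac{D^*}{1+\eta}-\beta-2B\ =\ \frac{D^*}{1+\eta}-O\!\left(\frac{\log^2 n}{\varepsilon}\right).\qquad∎$$

### 5.4 Efficiency Analysis

We count operations on words of $\Theta(\log n)$ bits. If $B>n$, returning $V$ with density estimate $0$ already meets the guarantee. Otherwise, every weight is an integer of size at most $(2n)^T$ and occupies $O(T)$ words.

To avoid large denominators, a node rounds each term of its load up to a multiple of $1/n$ before summing. The terms stay in $(0,1]$, so the privacy proof is unchanged. The sum increases by less than $1$, so (1) still holds with $\beta=2B+2$.

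Computing a rounded term $\lceil nx_u/(x_u+x_v)\rceil/n$ takes one long division with an $O(1)$-word quotient, which costs $O(T)$ time. Updating and radix sorting the weights costs $O(nT)$ per round. The counts and scores cost $O(n+m)$ per round. The total is $O((n+m)T^2)=O((n+m)\log^2 n)$ for every outcome of the noise. This completes the proof of Theorem 3.3. ∎

## Appendix A: Reducing the Additive Error for Core Numbers

In Section 4, the shift $B$ exceeds every noise value. It is enough for it to exceed a typical one, because the $T$-th root absorbs the polynomial loss in Markov's inequality. This gives the accuracy of [DLL23, Theorem 1.4] in $O(\log n)$ rounds instead of $O(\log^2 n)$.

**Theorem A.1.** *Theorem 3.1 holds with additive error $O(\log n/\varepsilon)$.*

*Proof.* Let $\gamma=(1+\eta/2)^{1/3}$, $p=\log_\gamma4\ge1$ and $M=2n^{c+2}$. Run Algorithm 1 with $f=\min$ and
$$T=\lceil\log_\gamma M\rceil,\qquad b=\frac{\varepsilon}{4T},\qquad B=\lceil2p/b\rceil,$$
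and output $\hat k(v)=\gamma^2r_v$. Lemma 4.1 does not depend on $B$, and now $\beta=2B+2=O(\log n/\varepsilon)$.

*One step.* Summing a geometric series gives
$$\mathbb E\,e^{p|Z|/B}\le\mathbb E\,e^{b|Z|/2}=\frac{(e^{b/2}+1)^2}{e^b+1}\le2.$$
In particular, $\mathbb E|Z|\le B$. A node with load $\ell$ and noise $Z$ has a multiplier $g\ge B$ satisfying $\ell-|Z|\le g\le\ell+1+B+|Z|$. Thus $\mathbb E g\le\ell+\beta$ and $\ell/g\le1+|Z|/B\le e^{|Z|/B}$. It follows that
$$\mathbb E[x^{t+1}_u\mid x^t]\le F_u(x^t)+\beta x^t_u,\qquad \mathbb E[(x^{t+1}_u)^{-p}\mid x^t]\le2F_u(x^t)^{-p},\tag{4}$$
where the second bound is for non-isolated $u$. Now fix a node $v$ of core number $k$.

*Upper bound.* By (2) and (4), $\mathbb E\,x^T_v\le n(2k+\beta)^T$. By Markov's inequality, except with probability at most $n/M$,
$$r_v\le M^{1/T}(2k+\beta)\le\gamma(2k+\beta).$$

*Lower bound.* We may assume $k\ge1$. Let $u$ be a node of the $k$-core, with distinct neighbors $u_1,\dots,u_k$ in that core. Since $z\mapsto z^{-p}$ is decreasing and convex,
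$$F_u(x)^{-p}\le k^{-p}\cdot\frac1k\sum_{i=1}^k\min(x_u,x_{u_i})^{-p}\le k^{-p}\cdot\frac1k\sum_{i=1}^k\big(x_u^{-p}+x_{u_i}^{-p}\big).$$
By (4), the maximum of $\mathbb E[(x^t_u)^{-p}]$ over the $k$-core is multiplied by at most $4k^{-p}$ in every round. Hence $\mathbb E[(x^T_v)^{-p}]\le(4k^{-p})^T$. By Markov's inequality, except with probability at most $1/M$,
$$r_v\ge k\,(4M^{1/T})^{-1/p}\ge k/\gamma^2.$$

The total failure probability over all nodes is at most $n(n+1)/M\le n^{-c}$. Outside these failure events, $k(v)\le\hat k(v)\le(2+\eta)k(v)+2\beta$ for every $v$. ∎
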